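# Taking Advice without Seeing the Game: A Radically Uncoupled Test for Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Hines and Larson showed that agents can test a mediator so that they converge to its advice if it is a correlated equilibrium, and otherwise do asymptotically as well as under their own learning algorithms. Their agents know the mediator's distribution and their own utilities, observe all actions, and use learning algorithms that periodically forget the past. We remove all of these assumptions. Each agent sees only its own signals and noisy payoffs, and its learning algorithm is arbitrary. Convergence to good advice holds in every game. Protection from bad advice holds whenever the graph of who influences whom is strongly connected, and this condition cannot be weakened. We also determine the price of testing. Almost surely it can grow as slowly as any unbounded function, but it cannot be bounded. In expectation it can be $O(g(t))$ if and only if $g(t)/\ln t\to\infty$.

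## 1 Introduction

A mediator who privately suggests actions can lead the agents of a repeated game to a correlated equilibrium [2]. The mediator may be mistaken, however. The agents would like to follow it if its advice is an equilibrium and to return to their own learning algorithms if it is not, losing nothing in the long run by having checked.

Hines and Larson [11, Theorems 1–3] achieved this with probability one. Their agents know the mediator's distribution and their own utility functions, and they observe the joint action. The learning algorithms must be *flexible*, meaning that they discard their history after every test. The first open problem in that paper is to extend the result to radically uncoupled environments [9], where an agent does not even know that other agents exist.

This paper solves that problem. Our agents see only their own signals and realized payoffs, and their learning algorithms are arbitrary. If the advice is a correlated equilibrium, even one with ties, play converges to it almost surely in every game. If it is not, and the game's influence graph is strongly connected, then deleting a sparse set of rounds from the play leaves *one uninterrupted run* of the learning algorithms. The graph condition holds for every game when actions are observed, so our result contains the guarantees of [11]. It holds for almost every game when only payoffs are observed. We then prove that the graph condition and both of our rates are best possible.

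Later work on testing in games uses much more information. Gauthier, Bach and Jordan [10] give sequential tests of equilibrium for a monitor who sees joint actions and counterfactual payoffs. Capitaine et al. [5] test publicly observed actions against an agreed profile. Payoff-based dynamics [3, 9, 15, 16] search for an equilibrium or an efficient outcome, but they neither verify given advice nor preserve a given fall-back. Our graph condition is a weak form of the interdependence condition of [15, 16], where discontent also spreads through payoffs.

Several of our tools are borrowed. Tests that err finitely often go back to Cover [6], and arbitrarily slow almost sure regret for a single bandit player is due to Cowan and Katehakis [7]. Signalling through rewards is common in multiplayer bandits [4], where the form of the interaction is known. To signal through an unknown game we adapt Jansen's estimator from sensitivity analysis [12]. We combine it with a balanced code, as Ashkenazi, Gelles and Leshem [1] do to detect collisions in beeping networks. Our bound on expected cost uses the change of measure of Lai and Robbins [13], applied to games with additional hidden agents.

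## 2 Background

A stage game has agents $N=\{1,\dots,n\}$ and finite action sets $A_i$, with $A=\prod_i A_i$. Agents with no choice play no role, so we assume $|A_i|\ge2$. When $a\in A$ is played, agent $i$ receives a payoff $r_i\in[0,1]$ with mean $u_i(a)$. Payoffs may be deterministic or random. Given the past and $a$, their joint law depends only on $a$.

Agent $i$ also makes an observation $y_i$, whose law we denote by $\nu_i(a)$. In the *payoff-only* model, $y_i=r_i$. In the *public-action* model, $y_i=a$ and the set $A$ is known. One proof covers both.

**Definition 1.** *Agent $j\ne i$ influences $i$, written $j\to i$, if $\nu_i(a)\neq\nu_i(a')$ for some $a,a'$ that differ only in coordinate $j$. Agent $j$ is upstream of $i$ if $j=i$ or there is a directed path from $j$ to $i$. The game is connected if every agent is upstream of every other.*

With public actions, every game is connected. With payoffs only, a game is connected whenever each $u_i$ is injective, and hence for almost all utility functions.

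In each round $t$, a mediator draws $s^t\in A$ independently from a fixed distribution $\sigma$ and shows $s_i^t$ to agent $i$. The agent *obeys* if $a_i^t=s_i^t$.

**Definition 2.** *The gain of agent $i$ from replacing $s_i$ by $a_i'$ is*
$$\Delta_i(s_i,a_i')=\sum_{s_{-i}}\sigma(s_i,s_{-i})\,[u_i(a_i',s_{-i})-u_i(s_i,s_{-i})].$$
*An agent is dissatisfied if one of its gains is positive. The distribution $\sigma$ is a correlated equilibrium if no agent is dissatisfied.*

A *learning algorithm* $L_i$ is any randomized map from agent $i$'s private histories to its actions. A *run of $L$* is the random sequence of actions and payoffs produced when every agent uses $L_i$, starting from the empty history.

We use two standard inequalities. By Hoeffding's inequality, the average of $M$ independent variables in $[-1,1]$ exceeds its mean by $x$ or more with probability at most $e^{-Mx^2/2}$, and the same holds for falling below it. The Bretagnolle–Huber inequality [14, Theorem 14.2] states that, for probability measures $P,P'$ and any event $E$,
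$$P(E^c)+P'(E)\ge\tfrac12 e^{-\mathrm{KL}(P\|P')}.\tag{1}$$

## 3 Setup

An *instance* consists of a game, a distribution $\sigma$ and a profile $L$. It is *good* if $\sigma$ is a correlated equilibrium and *bad* otherwise.

A *rule* gives each agent a strategy. In the payoff-only model, this strategy may use only $A_i$, $L_i$, private randomness, and the agent's own signals, actions and payoffs. In particular, it does not know $n$, $\sigma$ or $u_i$. As in [11], all agents use the rule and count rounds from a common start.

Let $\sigma^t$ be the conditional law of $a^t$ given everything that happened before round $t$, private events included. Let $V_i(t)$ and $V_i^L(t)$ be agent $i$'s expected total payoff over $t$ rounds under the rule and under a run of $L$, respectively. The goals are those of [11].

**First goal:** In a good instance, $\sigma^t\to\sigma$ almost surely.

**Second goal:** In a bad instance, $\liminf_t\,(V_i(t)-V_i^L(t))/t\ge0$ for every $i$.

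We also measure how quickly they are reached. In a good instance, $\mathrm{cost}(t)$ is the expected number of rounds up to $t$ in which someone disobeys. In a bad instance, it is $\max_i\,(V_i^L(t)-V_i(t))^+$. A *budget* is a nondecreasing, unbounded function $g:\mathbb N\to[0,\infty)$ with $g(t)=o(t)$. For each budget we construct a rule $\Lambda_g$.

With all the information assumed in [11], a one-round vote would meet both goals: each agent plays its first or second action according to whether it is dissatisfied. In our setting an agent must learn whether it is dissatisfied, and must pass this on through an unknown game. The agents must also agree on when to start $L$, although none of them ever knows that the last statistical error has occurred.

## 4 The Initial Algorithm

We begin with a single test. Its parameters are an integer $h\ge3$ and a power of two $M\ge2$. Put $q=1/\ln h$, so that $h^{-2}\le q<1$. All random choices below are private and independent.

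### 4.1 The Audit

The audit lasts $M$ rounds. In each round, an agent *explores* with probability $h^{-2}$ by playing a uniformly random action, and otherwise obeys. For each pair $\alpha,\alpha'\in A_i$, agent $i$ records
$$X(\alpha,\alpha')=r_i\,\mathbf 1\{i\text{ explores},\ s_i=\alpha\}\,\big(\mathbf 1\{a_i=\alpha'\}-\mathbf 1\{a_i=\alpha\}\big).$$
It *complains* if, for some pair, the average of these $M$ records is at least $h^{-3}$. The audit is *correct* if exactly the dissatisfied agents complain.

**Lemma 1.** *Suppose that $h\ge2n$, and that every positive gain of each agent $i$ is at least $2|A_i|/h$. Then the audit is incorrect with probability at most $\sum_i|A_i|^2e^{-M/(8h^6)}$.*

*Proof.* We have
$$\mathbb E X(\alpha,\alpha')=\frac{1}{h^2|A_i|}\,\mathbb E\Big[\mathbf 1\{s_i=\alpha\}\big(u_i(\alpha',a_{-i})-u_i(\alpha,a_{-i})\big)\Big].$$
Replacing $a_{-i}$ by $s_{-i}$ changes the bracket by at most 2, and only on an event of probability at most $nh^{-2}$. Hence
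$$\Big|\mathbb EX(\alpha,\alpha')-\frac{\Delta_i(\alpha,\alpha')}{h^2|A_i|}\Big|\le\frac{n}{h^4}\le\frac1{2h^3}.$$
The mean is therefore at most $\frac12h^{-3}$ if the gain is nonpositive, and at least $\frac32h^{-3}$ if it is positive. Hoeffding's inequality and a union bound give the claim. □

### 4.2 Calls and Floods

Agents signal in *blocks* of four rounds. Each agent $j$ enters a block with a bit and draws $x_j$ uniformly from $A_j$. If its bit is 0, it sets $x_j'=x_j$. If its bit is 1, it draws $x_j'$ uniformly and independently. Its *plan* is $x_j$ in rounds 1 and 2, and $x_j'$ in rounds 3 and 4. In each round it tosses a fresh coin, plays its plan with probability $q$, and otherwise obeys.

To listen, agent $i$ draws one random set $\Theta$ for the block. With payoffs only, $\Theta=[0,\theta]$ for a uniform $\theta\in[0,1]$. With public actions, $\Theta$ is a uniformly random subset of $A$. Let $z_m$ indicate that the agent's observation in round $m$ lies in $\Theta$, and put
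$$Z_i=(z_1-z_3)(z_2-z_4).$$

The next lemma says that this statistic has mean exactly zero when no neighbour signals, and that simultaneous signals cannot cancel.

**Lemma 2.** *There is $\kappa>0$, depending only on the game, with the following property. Let $B$ be the set of agents whose bit is 1, and let $i\notin B$. If no member of $B$ influences $i$, then $\mathbb EZ_i=0$. Otherwise $\mathbb EZ_i\ge\kappa q^{2n}$.*

We prove this in the Appendix.

A *call* consists of $M$ blocks. Identify $\{0,\dots,M-1\}$ with the vector space $\mathbb F_2^{\log_2M}$ by binary expansion, and index the blocks by its elements $v$. Each agent $j$ enters the call with a value $w_j$ in this space, and uses the bit $\langle w_j,v\rangle$ in block $v$. Agent $i$ *hears a conflict* if
$$\frac1M\sum_{v:\ \langle w_i,v\rangle=0}Z_i(v)\ \ge\ \frac1h.\tag{2}$$
The call is *correct* if each agent $i$ hears a conflict exactly when some $j\to i$ has $w_j\notin\{0,w_i\}$.

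**Lemma 3.** *If $h\ge8(\ln h)^{2n}/\kappa$, then for any values $(w_j)$ the call is incorrect with probability at most $ne^{-M/(2h^2)}$.*

*Proof.* Suppose that every $j\to i$ has $w_j\in\{0,w_i\}$. Then all these agents have bit 0 in every block that appears in (2). By Lemma 2, the left side of (2) has mean zero.

Now suppose that some $j\to i$ has $w_j\notin\{0,w_i\}$. The equations $\langle w_i,v\rangle=0$ and $\langle w_j,v\rangle=1$ have $M/2$ solutions if $w_i=0$. Otherwise $w_i$ and $w_j$ are linearly independent, and there are $M/4$ solutions. Every term of (2) has nonnegative mean, so the left side has mean at least $\kappa q^{2n}/4\ge2/h$.

The blocks are independent, so Hoeffding's inequality applies in both cases. □

A *flood* consists of $h$ successive calls. Each agent holds a flag in $\{0,1\}$, which it uses as its value in each call. It raises the flag to 1 on hearing a conflict and never lowers it. Each correct call moves the raised flags one step along every edge. If $h\ge n$ and all the calls are correct, agent $i$ therefore ends with flag 1 exactly when some agent upstream of $i$ began with flag 1.

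### 4.3 The Test

Each agent enters the test with a *label* $c_i\in\{0,\dots,M-1\}$. In Section 5 the label will record when the agent started its learning algorithm. Every agent takes part in all four of the following steps.

1. Run the audit.
2. Run a flood in which the agents who complained start with flag 1. An agent *rejects* if it ends with flag 1.
3. Run one call with values $w_i=c_i$.
4. Run a flood in which agent $i$ starts with flag 1 if $c_i=0$ or if it heard a conflict in step 3. An agent *resets* if it ends with flag 1.

The test takes $M+4M(2h+1)\le10hM$ rounds. It is *correct* if its audit and all of its calls are correct.

For a fixed game and $\sigma$, the hypotheses of Lemmas 1 and 3 hold for all $h$ beyond some $h_0$. Apply Lemma 3 to each call conditionally on the preceding play. For $h\ge h_0$ and any labels, this gives
$$\Pr(\text{the test is incorrect})\le\Big(\sum_i|A_i|^2+n(2h+1)\Big)e^{-M/(8h^6)}.\tag{3}$$

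### 4.4 Examples

**Example 1:** Three agents have actions $\{0,1\}$, the advice is uniform on $A$, and $r_3=a_1\oplus a_2$. While agent 2 obeys, agent 3's payoffs are independent fair coins, whatever agent 1 does. A frequency test such as that of [11], applied to these payoffs, cannot notice that agent 1 has abandoned the mediator.

In a block, agent 2 helps even when its bit is 0. Given the plans $x$, the probability that $r_3=0$ is $\frac12(1+q^2(-1)^{x_1+x_2})$. So $\mathbb EZ_3$ equals $q^4/2$ if agent 1 has bit 1, and equals 0 if agents 1 and 2 both have bit 0.

**Example 2:** Two agents are paid 1 if their actions match and 0 otherwise. Each $L_i$ plays $0,1,0,1,\dots$, so a run of $L$ pays 1 in every round. If the agents start their algorithms an odd number of rounds apart, they earn 0 forever. Eventual agreement that the advice is bad is therefore not enough. This is the reason for steps 3 and 4.

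## 5 Repeated Testing

Fix a budget $g$. Put $b_0=0$, and let $b_k$ be the least integer $t\ge b_{k-1}+2^k$ with $g(t)\ge2^{k+1}$. For $k\ge 1$, the $k$th *test period* and *free period* are
$$R_k=[b_k,\ b_k+2^k),\qquad F_k=[b_k+2^k,\ b_{k+1}).$$
If $b_k\le t<b_{k+1}$, then fewer than $2^{k+1}\le g(t)$ test rounds have occurred by time $t$. Thus, for every $t$,
$$\text{at most }g(t)\text{ of the first }t\text{ rounds are test rounds.}\tag{4}$$

Call $g$ *superlogarithmic* if $g(t)/\ln t\to\infty$. Put $\lambda_k=k+\ln b_{k+1}$ in that case, and $\lambda_k=k$ otherwise.

In both cases $\lambda_k=o(2^k)$. To see this in the first case, let $t_k$ be the least $t$ with $g(t)\ge2^{k+1}$. Then $t_k\to\infty$, and $\ln(t_k-1)=o(g(t_k-1))=o(2^k)$. Induction on $k$ gives $b_k\le t_k+2^{k+1}$, so $\ln b_{k+1}=o(2^k)$.

It follows that
$$h_k=\Big\lfloor\big(2^k/(160\lambda_k)\big)^{1/7}\Big\rfloor\to\infty.$$
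When $h_k\ge3$, let $M_k$ be the largest power of two with $10h_kM_k\le2^k$. Then
$$M_k>\frac{2^k}{20h_k}\ge8\lambda_kh_k^6>k.\tag{5}$$

**The rule $\Lambda_g$.** Agent $i$ starts with $c_i=0$ and obeys before $R_1$. During $R_k$ it runs the test with parameters $h_k,M_k$ and its current label, and it obeys in any leftover rounds. It then updates its state.

- If it does not reject, it sets $c_i=0$ and obeys throughout $F_k$.
- If it rejects and resets, it sets $c_i=k$, starts a fresh copy of $L_i$, and uses that copy throughout $F_k$.
- If it rejects and does not reset, it keeps $c_i$ and resumes its existing copy of $L_i$ throughout $F_k$.

An agent with label 0 always resets, so in the third case a copy exists. Copies are paused during test periods and are shown nothing that happens in them. Labels fit into a call by (5). For the finitely many $k$ with $h_k<3$, the agent sets $c_i=0$ and obeys throughout $R_k\cup F_k$.

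Let $k_0$ be such that $h_k\ge\max(3,h_0)$ for all $k\ge k_0$. Let $K$ be the least $k\ge k_0$ such that test $k$ and all later tests are correct, and put $W=b_K$. Test outcomes and labels depend only on test rounds, so the law of $W$ does not depend on $L$.

**Theorem 1.** *In every instance, $W$ is finite almost surely. In every test from round $W$ onward, agent $i$ rejects if and only if some agent upstream of $i$ is dissatisfied. If $g$ is superlogarithmic, then $\mathbb EW<\infty$.*

*Proof.* Let $p_k$ be the probability that test $k\ge k_0$ is incorrect. By (3), (5) and $h_k\le2^{k/7}$, we have $p_k\le C2^{k/7}e^{-\lambda_k}$ for a constant $C$. Since $\lambda_k\ge k$ and $2^{1/7}/e<1/2$, this is at most $C2^{-k}$. By the Borel–Cantelli lemma, $K$ is finite almost surely. The second claim follows from the correctness of the audit and of the first flood.

If $K>k_0$, then test $K-1$ is incorrect. Hence
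$$\mathbb EW\le b_{k_0}+\sum_{k\ge k_0}b_{k+1}p_k.$$
For superlogarithmic $g$, the choice of $\lambda_k$ gives $b_{k+1}p_k\le C2^{-k}$, so the sum converges. □

The first goal follows, with no condition on the game.

**Theorem 2.** *In every good instance, almost surely, $\sigma^t\to\sigma$, and for every $t$ at most $g(t)+W$ of the first $t$ rounds contain any disobedience.*

*Proof.* Nobody is dissatisfied, so nobody rejects in a test $k\ge K$. All agents therefore obey in every free round after $W$, and (4) gives the count. In those rounds $\sigma^t=\sigma$.

In a round of $R_k$, an agent can disobey only if a fresh coin, of bias at most $1/\ln h_k$, tells it to. The total variation distance between $\sigma^t$ and $\sigma$ is then at most $n/\ln h_k$, which tends to 0. □

For bad advice, we first show that the copies of $L$ become synchronized.

**Lemma 4.** *In every bad connected instance, almost surely, there is $K^*\in\{1,\dots,K\}$ with the following property. Every agent starts a fresh copy of its algorithm at the beginning of $F_{K^*}$ and uses that copy in every free round from then on.*

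*Proof.* By Theorem 1, every agent rejects in every test $k\ge K$. Consider the labels at the start of such a test.

If they are all equal and nonzero, nobody hears a conflict in step 3. Nobody then resets, and the labels do not change.

Otherwise, either some label is 0, or all labels are nonzero and two of them differ. In the latter case, connectedness gives an edge $j\to i$ with $c_j\notin\{0,c_i\}$, so $i$ hears a conflict. In either case some agent begins step 4 with flag 1. Every agent then resets and takes the label $k$.

So after test $K$ the labels have a common nonzero value $K^*\le K$, which never changes again. Any update after test $K^*$ that discards a copy sets the label to 0 or to a larger index, and the label can then never return to $K^*$. Each agent has therefore used the same copy since the beginning of $F_{K^*}$. □

**Theorem 3.** *Consider any bad connected instance, with arbitrary $L$. On the probability space of the play there is a process $(\tilde a^\tau,\tilde r^\tau)_{\tau\ge1}$, distributed exactly as a run of $L$, with the following property. Almost surely, for every $t$, deleting at most $g(t)+W$ of the first $t$ rounds of play leaves an initial segment of this process. Consequently,*
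$$\Big|\sum_{\tau\le t}r_i^\tau-\sum_{\tau\le t}\tilde r_i^\tau\Big|\le g(t)+W\quad\text{for all }i\text{ and }t,\tag{6}$$
*and the second goal holds.*

*Proof.* Let the process consist of the free rounds from the beginning of $F_{K^*}$ onward. The other rounds are test rounds or precede $b_{K^*}\le W$, so (4) bounds the number of deletions.

Since $K^*$ is not a stopping time, we must check that selecting it does not bias the run. Generate each round's payoffs from the joint action and an independent noise variable. Give each agent an independent random seed for each copy of $L_i$ that it might start.

Let $\mathcal H$ be the $\sigma$-field generated by the signals, noise variables and private draws of all test periods. Behaviour in a test depends only on the incoming labels and on that test's randomness, and labels are updated only from test outcomes. By induction, all labels and test outcomes are $\mathcal H$-measurable. Hence so is $K^*$.

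For each fixed $k$, build a process $\omega_k$ by running $L$ with the seeds of index $k$ on the signals and noise variables of $F_k,F_{k+1},\dots$. This process is a run of $L$ and is independent of $\mathcal H$. By Lemma 4, our process equals $\omega_{K^*}$. For any measurable set $E$ of runs,
$$\Pr(\omega_{K^*}\in E)=\sum_k\Pr(K^*=k)\Pr(\omega_k\in E)=\Pr(\omega_1\in E).$$
So our process is distributed as a run of $L$.

If $d$ rounds are deleted, the two sums in (6) share $t-d$ terms, and the remainder of each lies in $[0,d]$. This proves (6). Finally,
$$\frac{|V_i(t)-V_i^L(t)|}{t}\le\frac{g(t)}t+\mathbb E\min(1,W/t)\to0$$
by bounded convergence. □

Theorems 1–3 show that $\Lambda_g$ meets both goals in every connected instance. For superlogarithmic $g$ they also give
$$\mathrm{cost}(t)\le g(t)+\mathbb EW=g(t)+O(1),\tag{7}$$
where the constant does not depend on $L$.

## 6 Limits of Testing

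Throughout this section we use the payoff-only model. We say that $L$ is *constant at $a$* if each $L_i$ always plays $a_i$.

We first show that no weaker condition on the influence graph suffices, unless the agents do not interact at all.

**Theorem 4.** *Let $D$ be a directed graph on $N$ that has an edge and is not strongly connected. No rule meets both goals on all instances with influence graph $D$. This holds even if payoffs are deterministic and each agent is told $D$, $\sigma$ and its own utility function.*

*Proof.* Take any edge of $D$. Choose a strongly connected component $S$ that no edge enters and from which the tail of this edge can be reached. Then $S\ne N$, and there is an edge $j\to i$ with $j\in S$. Fix an agent $m\notin S$.

Give every agent the actions $\{0,1\}$. Let the mediator always advise $(0,\dots,0)$, let $L$ be constant at $(1,\dots,1)$, and put
$$u_\ell(a)=\frac1{2n}\Big(\mathbf 1\{a_\ell=0\}+2\sum_{\ell'\to\ell}a_{\ell'}\Big).$$
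This instance is good and has graph $D$. The first goal forces $\Pr(a_j^t=1)\to0$.

Now replace $\mathbf 1\{a_m=0\}$ by $\mathbf 1\{a_m=1\}$ in $u_m$. The new instance is bad and has the same graph. No edge enters $S$, so the play of the agents in $S$ has the same law as before, and again $\Pr(a_j^t=1)\to0$.

Let $d$ be the in-degree of $i$. Under $L$, agent $i$ earns at least $2d/(2n)$ per round. Whenever $a_j=0$, it earns at most $(2d-1)/(2n)$. The second goal therefore fails. □

Next we show that $g$ cannot be replaced by a bounded function in Theorem 2, even without noise. An instance is *Bernoulli* if, given $a$, the payoffs are independent Bernoulli variables with means in $(0,1)$.

**Theorem 5.** *Suppose that a rule meets the second goal on all connected instances with deterministic payoffs. Take any such instance that is good and in which $L$ is constant at some $a^\circ$ with $\sigma(a^\circ)=0$. Then, almost surely, disobedience occurs infinitely often. The same statement holds for Bernoulli instances.*

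*Proof.* Suppose not. Then for some integer $m$, with positive probability, $a^\circ$ is played at most $m$ times.

Add an agent 0 with actions $\{0,\dots,m+1\}$. It is always advised 0, its algorithm is constant at 1, and
$$u_0=\tfrac14\big(1+\mathbf 1\{a_0\ne0\}+\mathbf 1\{a=a^\circ\}\big),$$
where $a$ is the profile of the original agents. Their payoffs, and hence the law of their play, are unchanged. Agent 0 has more than $m$ actions. So for some action $z$, the following event $E$ has positive probability: $a^\circ$ is played at most $m$ times, and never together with $a_0=z$.

Now change $u_1$ at the single profile $(a^\circ,z)$ to a different value in $(0,1)$. The new instance is connected, since agent 0 influences agent 1, every original agent influences agent 0, and the old edges remain. It is bad, since agent 0 is dissatisfied.

Play is unaffected by the change until $(a^\circ,z)$ occurs, so $E$ keeps its probability. Under $L$, agent 0 earns its maximum, $3/4$, in every round. It loses at least $1/4$ whenever $a\ne a^\circ$. Thus $V_0^L(t)-V_0(t)\ge\Pr(E)(t-m)/4$, contradicting the second goal. □

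Finally, we show that logarithmic expected cost is impossible, for good advice and for bad advice alike. This applies even when the advice is a strict equilibrium.

**Theorem 6.** *Let $\mathcal T\subseteq\mathbb N$ be infinite. Suppose that a rule has $\mathrm{cost}(t)=O(\sqrt t)$ along $\mathcal T$ on every connected Bernoulli instance. Then $\mathrm{cost}(t)/\ln t\to\infty$ along $\mathcal T$ on every connected Bernoulli instance $I$ of either of the following kinds.*

*(a) $I$ is good, and $L$ is constant at some $a^\circ$ with $\sigma(a^\circ)=0$.*

*(b) $I$ is bad, and $L$ is constant at a profile $a^*$ that uniquely maximizes some agent's utility.*

*Proof.* Put $\mathcal X=\{a^\circ\}$ in case (a) and $\mathcal X=A\setminus\{a^*\}$ in case (b). Let $Q(t)$ count the rounds up to $t$ in which the profile $a$ of the agents of $I$ lies in $\mathcal X$. In both cases the cost on $I$ is at least a positive constant times $\mathbb EQ(t)$. It therefore suffices to bound $\mathbb EQ(t)$ from below.

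For small $\varepsilon\ge0$ we build a Bernoulli instance $I_\varepsilon$ by adding an agent 0, and in case (b) also an agent $0'$. Each new agent has actions $\{0,1\}$, is always advised 0, and has an algorithm constant at 1. We lower $u_1$ by $\varepsilon a_0\mathbf 1\{a\in\mathcal X\}$. The new agents' utilities, and an event $E_t$, are as follows.

In case (a), put
$$u_0=\tfrac14\big(1+a_0+\mathbf 1\{a\in\mathcal X\}\big),$$
and let $E_t$ be the event $Q(t)\le t/2$.

In case (b), the new agents play a prisoner's dilemma:
$$u_0=\tfrac15(2-a_0+2a_{0'})-\varepsilon\mathbf 1\{a\in\mathcal X\},\qquad u_{0'}=\tfrac15(2-a_{0'}+2a_0).$$
Let $E_t$ be the event that $a_0=a_{0'}=0$ in at least $t/2$ of the first $t$ rounds.

Write $P_\varepsilon$ for the law of the first $t$ rounds in $I_\varepsilon$. All estimates below are for $t\in\mathcal T$.

For $\varepsilon=0$, the original agents play as they do in $I$. In case (b), the two new agents play as they would on their own, and on their own they form a good connected Bernoulli instance. In each case, $E_t^c$ requires more than $t/2$ rounds of disobedience in a good connected instance. By Markov's inequality, $P_0(E_t^c)=O(t^{-1/2})$.

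For $\varepsilon>0$, agents 0 and 1 influence each other and the other edges remain, so $I_\varepsilon$ is connected. It is also bad. In case (a), agent 0 is dissatisfied. In case (b), the original agents' gains are unchanged, because agent 0 is advised 0.

In case (a), agent 0 earns its maximum under $L$ and loses at least $1/4$ whenever $a\notin\mathcal X$. The cost on $I_\varepsilon$ is thus at least $tP_\varepsilon(E_t)/8$. In case (b), the sum $u_0+u_{0'}$ attains its maximum $6/5$ under $L$, and is at most $4/5$ when both new agents play 0. The cost is thus at least $tP_\varepsilon(E_t)/10$. In both cases $P_\varepsilon(E_t)=O(t^{-1/2})$.

The agents' strategies are the same in $I_0$ and $I_\varepsilon$, and the payoff laws differ only when $a\in\mathcal X$. Let $\delta(\varepsilon)>0$ be the largest one-round divergence between these laws. Since all means lie in $(0,1)$, we have $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. The chain rule gives $\mathrm{KL}(P_0\|P_\varepsilon)\le\delta(\varepsilon)\,\mathbb EQ(t)$, with the expectation taken in $I$. By (1),
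$$\tfrac12e^{-\delta(\varepsilon)\mathbb EQ(t)}=O(t^{-1/2}),\qquad\text{so}\qquad\liminf_{t\in\mathcal T}\frac{\mathbb EQ(t)}{\ln t}\ge\frac1{2\delta(\varepsilon)}.$$
Letting $\varepsilon\to0$ completes the proof. □

**Corollary 1.** *Let $g$ be a budget. There is a rule with $\mathrm{cost}(t)=O(g(t))$ on every connected instance if and only if $g(t)/\ln t\to\infty$.*

*Proof.* Sufficiency is (7). If $g$ is not superlogarithmic, then $g(t)=O(\ln t)$ along some infinite set $\mathcal T$. A rule with cost $O(g(t))$ would satisfy the hypothesis of Theorem 6 and violate its conclusion. Instances of kind (a) exist: the prisoner's dilemma above is one. □

## 7 Conclusion

Agents can verify a mediator from their own signals and payoffs, and can return to arbitrary learning algorithms when the advice is bad. Strong connectivity is the exact graph condition for this among agents who interact. The attainable overheads are exactly the unbounded budgets almost surely, and the superlogarithmic budgets in expectation.

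Our rates are optimal in their growth with $t$. The delay $W$ depends on the instance and can be very large, and we have not tried to optimize it. The bound of Theorem 6 uses payoff noise and the agents' ignorance of $n$, so smaller expected costs may be possible without one of these. It would also be interesting to remove the common round counter and to treat stochastic games.

## A Proof of Lemma 2

We use the orthogonal decomposition of functions on $A$ under the uniform measure [8]. Every $f:A\to\mathbb R$ can be written uniquely as $\sum_{S\subseteq N}f^S$, where $f^S$ depends only on the coordinates in $S$ and averages to zero over each one of them. The map $f\mapsto f^S$ is linear. The function $f$ does not depend on coordinate $j$ if and only if $f^S=0$ for all $S\ni j$.

In a block, $x$ is uniform on $A$, and $x'$ is obtained from $x$ by redrawing the coordinates in $B$. So $\mathbb E[f^S(x)f^U(x')]$ equals $\|f^S\|^2$ if $S=U$ and $S\cap B=\emptyset$, and equals zero otherwise. Therefore
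$$\mathbb E\big(f(x)-f(x')\big)^2=2\sum_{S:\ S\cap B\ne\emptyset}\|f^S\|^2.\tag{8}$$

Put $\varphi_\Theta(a)=\nu_i(a)(\Theta)$. For a function $\varphi$ on $A$, let $(T\varphi)(x)$ be the mean of $\varphi(a)$ in a round with plans $x$. That is, $s$ is drawn from $\sigma$, and each $a_j$ independently equals $x_j$ with probability $q$ and $s_j$ otherwise.

Given $x$, $x'$ and $\Theta$, the four rounds are independent. Hence $z_1-z_3$ and $z_2-z_4$ are conditionally independent, and each has conditional mean $T\varphi_\Theta(x)-T\varphi_\Theta(x')$. By (8),
$$\mathbb EZ_i=2\sum_{S:\ S\cap B\neq\emptyset}\mathbb E_\Theta\big\|(T\varphi_\Theta)^S\big\|^2.\tag{9}$$

Suppose that no member of $B$ influences $i$. Since also $i\notin B$, the function $\varphi_\Theta$ depends on no coordinate in $B$. The same is then true of $T\varphi_\Theta$, so (9) is zero.

Now suppose that $j\in B$ and $j\to i$. Two different laws give $\Theta$ different masses with positive probability. On a finite set this is immediate. On $[0,1]$ it holds because distinct distribution functions differ on an interval, by right-continuity. So $\varphi_\Theta$ depends on coordinate $j$ with positive probability, and some $S\ni j$ has $\mathbb E_\Theta\|\varphi_\Theta^S\|^2>0$. Choose such an $S$ that is maximal under inclusion. Then, almost surely, $\varphi_\Theta^U=0$ for all $U\supsetneq S$.

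For every $U\subseteq N$,
$$T\big(\varphi_\Theta^U\big)(x)=\sum_{V\subseteq U}q^{|V|}(1-q)^{|U\setminus V|}\ \mathbb E_{s\sim\sigma}\,\varphi_\Theta^U(x_V,s_{U\setminus V}).$$
The term indexed by $V$ depends only on $x_V$, so its $S$-component vanishes unless $S\subseteq V$. Summing over $U$ and using maximality, only the term with $U=V=S$ remains. Thus
$$(T\varphi_\Theta)^S=q^{|S|}\varphi_\Theta^S\quad\text{almost surely}.$$

The set $S$ meets $B$, and every term of (9) is nonnegative. So $\mathbb EZ_i\ge\kappa_{ji}q^{2n}$, where $\kappa_{ji}=2\,\mathbb E_\Theta\|\varphi_\Theta^S\|^2>0$. This constant does not depend on $B$, $q$ or $\sigma$. Take $\kappa$ to be the minimum of $\kappa_{ji}$ over all edges, or $\kappa=1$ if there are none. □
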